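# Dimension-Free Rank Laws for Log-Concave Maxout Units

Claude

*Autonomous unpublished manuscript*

## Abstract

A random rank-$K$ Maxout unit with uniform weights and bias has switch density of order $K$ at the origin. We ask how many switches a unit can accumulate along an entire line, and how many linear regions it can have on an entire $r$-dimensional affine slice, when the input dimension is arbitrary. For independent symmetric log-concave parameters, we prove that the worst-case expected number of regions is $\big(\Theta(1+(\log K)/r)\big)^r$, with absolute constants. In particular, every line carries $O(\log K)$ expected switches, whatever the dimension and the parameter scales. Without symmetry this is false, and the exact worst-case order on a line is $\log K\log\log K$. Equivalently, these are sharp vertex bounds for projections of random polytopes with independent log-concave coordinates. Earlier bounds for this class were polynomial in $K$ or had an exponent growing with the input dimension. The symmetric law comes from an exact volume identity for a complexified Fisher metric, and the general law from a sweeping argument for line arrangements.

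## 1 Introduction

A Maxout unit returns the largest of $K$ affine candidates [10]. Goujon, Etemadi, and Unser [11] conjectured that, at random initialization, its expected number of switches per unit path length is at most linear in $K$. The manuscript [18] proves this with the sharp constant. It also shows that Gaussian parameters give the much smaller order $\sqrt{\log K}$.

The extremal example of [18] has uniform parameters and is probed on segments shrinking to a point. It leaves open whether uniform initialization produces many more switches in total than Gaussian initialization. We therefore count switches on a whole line, and regions on a whole slice, and take the worst case over the input dimension $d$.

Two bounds are available. Counting coordinatewise maxima gives $O_d(\log^d K)$ regions for independent parameters [3, 6], which says nothing when $d$ is much larger than $\log K$. For log-concave laws, Pafis [16] gives $O_r(K^{r/(r+2)})$ on an $r$-dimensional slice, and this is sharp without independence. The difficulty is that restriction to a slice destroys independence: the value and the slopes of a candidate are different combinations of the same $d+1$ parameters.

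We reduce the count to the area of an entropy level set in the Fisher metric, and bound that area in two ways. For symmetric laws, the metric extends to complex tilts, where the volume of a sublevel set depends on neither the laws nor the slice. For general laws on a line, we view the level set as a level in a weighted line arrangement and use a potential function. This loses a factor $\log\log K$, and a construction with skewed laws shows that the loss is necessary.

The reduction relies on tilting estimates of Giannopoulos and Pafis [9]. Our contributions are the two area bounds, the matching construction, and the resulting rank laws.

## 2 Setup and main results

We define the slice count and then state the symmetric and general laws. Throughout, $c,C$ denote positive absolute constants that may change between occurrences. A subscript indicates a permitted dependence.

For $K\ge2$, let
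$$M_K(x)=\max_{j\le K}\,(W_j^\top x+\beta_j),\qquad x\in\mathbb R^d,$$
where the $(W_j,\beta_j)$ are iid copies of $X=(X_1,\dots,X_n)$ and $n=d+1$. We call $X$ *admissible* if its coordinates are independent and have log-concave densities. We call it *symmetric* if each coordinate is also symmetric about its mean. The coordinates may have different laws and scales. Uniform, Gaussian, symmetrically truncated Gaussian, and Laplace initializations are all symmetric.

**Definition 2.1 (Slice count).** For a deterministic affine subspace $E\subseteq\mathbb R^d$, let $R_E$ be the number of candidates that are the unique maximizer somewhere on $E$. Put
$$\mathcal R_r(K)=\sup\mathbb E R_E,$$
where the supremum is over all $d\ge r$, all $E$ of dimension $r$, and all admissible laws. Define $\mathcal R_r^{\rm sym}(K)$ by restricting to symmetric laws.

Almost surely, $R_E$ is the number of linear regions of $M_K|_E$. When $E$ is a line, $R_E-1$ is the whole-line switch count of [18].

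**Question 2.2.** How do $\mathcal R_r^{\rm sym}(K)$ and $\mathcal R_r(K)$ grow with the rank?

Our first theorem answers the symmetric case uniformly in both variables.

**Theorem 2.3 (Symmetric slice law).** *For all $r\ge1$ and $K\ge2$,*
$$\boxed{\;c^r\Big(1+\frac{\log K}{r}\Big)^r\le\mathcal R_r^{\rm sym}(K)\le C^r\Big(1+\frac{\log K}{r}\Big)^r.\;}\tag{2.1}$$
*The lower bound holds for iid uniform parameters with $d=r$.*

Thus extra input coordinates raise the worst case by at most a factor $C^r$. The law with the largest local switch density in [18] has at most $C\log K$ expected switches on every line.

The second theorem gives the exact cost of dropping symmetry on lines.

**Theorem 2.4 (General line law).** *For all $K\ge16$,*
$$\boxed{\;c\log K\log\log K\le\mathcal R_1(K)\le C\log K\log\log K.\;}\tag{2.2}$$

Two complements follow from the same arguments. We do not claim that they are sharp.

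**Proposition 2.5 (Further asymmetric bounds).**

(a) *For all $r\ge1$ and $K\ge2$, $\mathcal R_r(K)\le C_r(\log K)^{2r+1}$.*

(b) *For every $K\ge16$, there are an admissible law with iid coordinates and a line $E$ such that $\mathbb ER_E\ge c\log K\sqrt{\log\log K}$.*

## 3 Regions and Fisher area

This section turns the region count into a deterministic area. We pass first to a random polytope and then to exponential tilts.

Put $k=r+1$ and parametrize $E$ by $t\mapsto x_0+Ut$, $t\in\mathbb R^r$. A candidate restricts to $t\mapsto V\cdot(1,t)$, where
$$V=\sum_{i=1}^nX_iv_i\in\mathbb R^k.\tag{3.1}$$
Here $v_i$ is the $i$th row of $(x_0,U)$ for $i\le d$, and $v_n=(1,0,\dots,0)$. These vectors span $\mathbb R^k$. Conversely, every spanning family has this form after relabeling and an invertible linear map.

Let $P_K$ be the convex hull of $K$ independent copies of $V$, and let $f_0(P_K)$ be its number of vertices. Each vertex is exposed by a direction with nonzero first coordinate. Hence
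$$R_E(X)\le f_0(P_K)\le R_E(X)+R_E(-X).\tag{3.2}$$
All our classes of laws are closed under $X\mapsto-X$. It therefore suffices to prove the results for $\mathbb Ef_0(P_K)$, with arbitrary spanning vectors $v_i$.

We may assume compact supports. Indeed, truncation about the mean preserves the hypotheses and converges in total variation, while $f_0\le K$. We may also translate the $X_i$, absorb their scales into the $v_i$, and discard zero vectors.

Define
$$\psi_i(\lambda)=\log\mathbb Ee^{\lambda X_i},\qquad h_i(\lambda)=\lambda\psi_i'(\lambda)-\psi_i(\lambda)=\int_0^\lambda\mu\psi_i''(\mu)\,d\mu.$$
Thus $\psi_i''(\lambda)$ is the variance of the tilted law, and $h_i(\lambda)$ is its relative entropy. Tilts are log-concave, so the third-moment inequality of Bubeck and Eldan [5, Lemma 2] gives $|\psi_i'''|\le2(\psi_i'')^{3/2}$. Equivalently,
$$(\psi_i'')^{-1/2}\ \text{is 1-Lipschitz}.\tag{3.3}$$
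If $X_i$ has variance one, then $\psi_i''(\lambda)\ge(1+|\lambda|)^{-2}$, and
$$h_i(\lambda)\ge\tfrac14\log(1+\lambda^2),\qquad \tfrac49\le\psi_i''\le4\ \text{ on }[-\tfrac12,\tfrac12].\tag{3.4}$$

For $\theta\in\mathbb R^k$, put
$$H(\theta)=\sum_ih_i(v_i\cdot\theta),\qquad\Sigma(\theta)=\sum_i\psi_i''(v_i\cdot\theta)v_iv_i^\top,\qquad s(\theta)=\sqrt{\theta^\top\Sigma(\theta)\theta}.$$
Then $\nabla H=\Sigma\theta$, and $H$ increases from $0$ to $\infty$ on every ray.

Let $\mathcal A(L)$ be the $(k-1)$-dimensional area of $\{H=L\}$ in the Fisher metric $d\theta^\top\Sigma\,d\theta$. It is unchanged when an invertible linear map is applied to all the $v_i$. In polar coordinates $\theta=\rho u$, we have $\rho\partial_\rho H=s^2$, and the coarea formula gives
$$s\sqrt{\det\Sigma}\,d\theta=\omega\,dH\,du,\qquad \omega(u,H):=\frac{\rho^k\sqrt{\det\Sigma}}{s},\qquad\mathcal A(L)=\int_{\mathbb S^{k-1}}\omega(u,L)\,du.\tag{3.5}$$

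**Lemma 3.1 (Vertex–area comparison).** *Put $N=\log K$. Then*
$$\mathbb Ef_0(P_K)\le C^k\Big(1+\int_1^\infty e^{-|L-N|}\mathcal A(L)\,dL\Big).\tag{3.6}$$
*If $K$ exceeds an absolute constant, then also $\mathbb Ef_0(P_K)\ge c^k\mathcal A(N)$.*

*Proof.* We recall three known estimates, prove regularity along rays, and then integrate.

Let $x(\theta)$ be the mean of $V$ under the tilt $e^{\theta\cdot V}$. This map is a diffeomorphism onto the interior of the support, with derivative $\Sigma$. Let $f$ be the density of $V$, and let $\tau(x)$ be the infimum of the probabilities of closed half-spaces containing $x$. For log-concave laws,
$$c^k\le e^{H}f(x(\theta))\sqrt{\det\Sigma}\le C^k,\qquad c\le e^H(1+s)\,\tau(x(\theta))\le C.\tag{3.7}$$
These are Proposition 4.2 and Theorem 1.3 of [9]; the first uses the slicing theorem [13]. For every law,
$$(1-\tau(x))^m\le\mathbb P(x\notin P_m)\le2e^{-cm\tau(x)/k}.\tag{3.8}$$
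This is [16, Lemma 3.4], a consequence of [12, Theorem 14].

Fix a ray. By (3.3), $-2s\Sigma\preceq\rho\partial_\rho\Sigma\preceq2s\Sigma$. Hence
$$|\rho\partial_\rho\log s-1|\le s,\qquad|\rho\partial_\rho\log\omega|\le(k+1)(1+s).$$
The first inequality says that $\rho/s$ is 1-Lipschitz in $\rho$. Inserting this into $H=\int_0^\rho s(\rho')^2\,d\rho'/\rho'$ gives $H\ge s-\log(1+s)$. It also gives $H\le1/2$ whenever $s\le1/2$. Thus $s\le2H+2$ everywhere, and for $H\ge1$,
$$s\ge\tfrac12,\qquad|\partial_H\log s|\le\frac3s,\qquad|\partial_H\log\omega|\le\frac{3(k+1)}s,\qquad\partial_H(H+\log s)\ge\tfrac34.\tag{3.9}$$

Let $H_0\ge5$, and let $s_0$ be the value of $s$ at that level. The window
$$|H-H_0|\le1+|\log s_0|\tag{3.10}$$
lies in $[1,\infty)$, and $\int dH/s\le C$ over it. Indeed, for large $s_0$ the bound $|\partial_Hs|\le3$ gives $s\ge s_0/2$ there, and for bounded $s_0$ the window has bounded length. By (3.9), across this window $s$ varies by a factor at most $C$, and $\omega$ by a factor at most $C^k$.

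Now use Efron's identity [8],
$$\mathbb Ef_0(P_K)=K\int\mathbb P(x\notin P_{K-1})f(x)\,dx.$$
Put $\Phi=H+\log s$ and $y=e^{N-\Phi}$. On $\{H\ge1\}$, (3.5) and (3.7) show that $K\tau$ is within a factor $C$ of $y$, and that $Kf\,dx$ is within a factor $C^k$ of $y\,\omega\,dH\,du$.

On $\{H\le5\}$ we have $\tau\ge c$, so this region contributes at most $2Ke^{-cK/k}\le Ck$. On the rest, apply (3.8) and
$$ye^{-cy/k}\le Ck^2e^{-|\Phi-N|},\qquad\omega(u,H)\le C^k\omega(u,\Phi),\qquad dH\le\tfrac43\,d\Phi.$$
This proves (3.6).

For the lower bound, take $H_0=N$ on each ray and integrate only over $0\le H-N+\log s_0\le1$. There $c\le y\le C$ and $\omega\ge c^k\omega(u,N)$. For large $K$ we also have $(1-\tau)^{K-1}\ge c$. $\square$

For asymmetric laws we will use coordinates adapted to one level set.

**Lemma 3.2 (Normalization).** *Let the $X_i$ have variance one, and let $L\ge1$. After a linear change of coordinates,*
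$$\{H\le L\}\subseteq[-1,1]^k,\qquad\sum_i\log(1+v_{ia}^2)\le4L\quad(1\le a\le k).\tag{3.11}$$

*Proof.* As in Auerbach's lemma, take as basis $k$ points of the compact set $\{H\le L\}$ with maximal absolute determinant. Cramer's rule gives the inclusion. Applying (3.4) at each basis vector gives the sums. $\square$

## 4 Symmetric laws and complex volume

We extend $H$ and $\Sigma$ to complex tilts, compute a volume exactly, and compare it with the real area. The two lemmas below use only that each $\psi_i''$ is smooth, positive, and even, and satisfies (3.3).

For $z=\theta+\mathrm i\phi\in\mathbb C^k$, put $\zeta_i=v_i\cdot z$ and
$$H(z)=\sum_ih_i(|\zeta_i|),\qquad\Sigma(z)=\sum_i\psi_i''(|\zeta_i|)v_iv_i^\top,\qquad s(z)^2=\theta^\top\Sigma(z)\theta+\phi^\top\Sigma(z)\phi.$$
By evenness, these agree with the earlier definitions on $\mathbb R^k$. All three are invariant under the rotations $z\mapsto e^{\mathrm i\gamma}z$.

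The next identity is an instance of the Duistermaat–Heckman formula [7]. We include a direct proof.

**Lemma 4.1 (Universal complex volume).** *For every $L>0$,*
$$\int_{\{H(z)\le L\}}\det\Sigma(z)\,d\theta\,d\phi=\frac{(2\pi L)^k}{k!}.\tag{4.1}$$

*Proof.* We express the volume as a boundary integral that is invariant under deformation. The one-form
$$\alpha=\sum_ih_i(|\zeta_i|)\,d\arg\zeta_i$$
is smooth on $\mathbb C^k$, because $h_i(\lambda)/\lambda^2$ is smooth and even. Since $h_i'(\lambda)=\lambda\psi_i''(\lambda)$,
$$d\alpha=\sum_i\psi_i''(|\zeta_i|)\,d\operatorname{Re}\zeta_i\wedge d\operatorname{Im}\zeta_i=\sum_{a,b}\Sigma_{ab}\,d\theta_a\wedge d\phi_b.$$
Thus $(d\alpha)^k/k!$ is the volume form in (4.1).

The hypersurface $\{H=L\}$ is a smooth radial graph over $\mathbb S^{2k-1}$. Let $A$ be the pullback of $\alpha/L$ to that sphere. By Stokes' theorem, the volume equals
$$\frac{L^k}{k!}\int_{\mathbb S^{2k-1}}A\wedge(dA)^{k-1}.$$
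The form $A$ is rotation invariant and takes the value one on the vector field $Y$ generating the rotations.

The integral is the same for all forms with these two properties. To see this, join two of them by $A_t=A_0+tB$. By Stokes' theorem, the derivative of the integral is $k\int B\wedge(dA_t)^{k-1}$. We have $B(Y)=0$, and Cartan's formula gives $\iota_YdA_t=0$. The integrand is therefore a top-degree form annihilated by a nowhere-zero vector field, so it vanishes.

It remains to evaluate one case. For $n=k$, $v_i=e_i$, and $\psi_i''\equiv1$, the left side of (4.1) is the volume of a ball of radius $\sqrt{2L}$ in $\mathbb R^{2k}$. $\square$

**Lemma 4.2 (Real shell bound).** *For every $L\ge0$,*
$$\int_L^{L+1}\mathcal A(L')\,dL'\le C^k(1+L/k)^{k-1}.\tag{4.2}$$

*Proof.* We thicken the real shell in imaginary directions and then average over rotations. For real $\theta$, let $Q_\theta$ be the set of $\phi\in\mathbb R^k$ satisfying
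$$\psi_i''(v_i\cdot\theta)^{1/2}|v_i\cdot\phi|\le\tfrac12\quad\text{for all }i,\qquad\phi^\top\Sigma(\theta)\phi\le C_0k.$$
We claim that, for a large absolute constant $C_0$,
$$\operatorname{vol}Q_\theta\ge c^k\det\Sigma(\theta)^{-1/2}.\tag{4.3}$$

The vectors $u_i=\psi_i''(v_i\cdot\theta)^{1/2}\Sigma(\theta)^{-1/2}v_i$ satisfy $\sum_i u_iu_i^\top=I$. Hence $|u_i|\le1$ and $\sum_i|u_i|^2=k$. For a standard Gaussian vector $G$,
$$\mathbb P(|u_i\cdot G|\le\tfrac12)\ge\max\{1-4|u_i|^2,\tfrac13\}\ge e^{-C_1|u_i|^2}.$$
By Šidák's inequality [19], the Gaussian measure of an intersection of centered slabs is at least the product of their measures. All these events therefore hold together with probability at least $e^{-C_1k}$. For large $C_0$,
$$\mathbb P(|G|^2>C_0k)\le2^{k/2}e^{-C_0k/4}\le\tfrac12e^{-C_1k}.$$
Gaussian measure is at most Lebesgue measure, so (4.3) follows.

Let $z=\theta+\mathrm i\phi$ with $\phi\in Q_\theta$. By (3.3), for arguments between $|v_i\cdot\theta|$ and $|\zeta_i|$, the function $\psi_i''$ lies between $4/9$ and $4$ times its value at $v_i\cdot\theta$. Also $|\zeta_i|^2-(v_i\cdot\theta)^2=(v_i\cdot\phi)^2$. Consequently,
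$$\tfrac49\Sigma(\theta)\preceq\Sigma(z)\preceq4\Sigma(\theta),\qquad s(z)\ge\tfrac23s(\theta),\qquad0\le H(z)-H(\theta)\le2C_0k.$$
By (3.5) and (4.3), the left side of (4.2) is at most
$$C^k\int_{\{L\le H(z)\le L+1+2C_0k\}}s(z)\,\mathbf 1\{\phi^\top\Sigma(z)\phi\le4C_0k\}\det\Sigma(z)\,d\theta\,d\phi.\tag{4.4}$$

Only the indicator in (4.4) changes under rotation. The imaginary part of $e^{\mathrm i\gamma}z$ is $\theta\sin\gamma+\phi\cos\gamma$. Its squared $\Sigma(z)$-norm is a nonnegative quadratic form in $(\sin\gamma,\cos\gamma)$ with trace $s(z)^2$. It is therefore at least $\frac12s(z)^2\cos^2(\gamma-\gamma_0)$ for some $\gamma_0$. Hence the average of the indicator over $\gamma$ is at most $\sqrt{8C_0k}/s(z)$.

This cancels the factor $s(z)$. Lemma 4.1 now bounds (4.4) by
$$\frac{C^k}{k!}\big[(L+1+2C_0k)^k-L^k\big]\le C^k(1+L/k)^{k-1}.\qquad\square$$

*Proof of Theorem 2.3.* For the upper bound, split (3.6) into unit intervals and apply Lemma 4.2. Since
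$$(1+L/k)^{k-1}\le2^k(1+N/k)^{k-1}e^{|L-N|/2},$$
the sum is at most $C^k(1+N/k)^{k-1}$. Now use (3.2) and $k=r+1\le2r$.

For the lower bound, take $n=k$, $v_i=e_i$, and $X_i$ uniform on $[-1,1]$. Then
$$\lambda^2\psi''(\lambda)=1-\lambda^2/\sinh^2\lambda\le1,$$
so $|dh|\le\sqrt{\psi''}\,|d\lambda|$. The map $\theta\mapsto(h(\theta_i))_i$ is thus 1-Lipschitz from the Fisher metric to the Euclidean metric. It sends $\{H=N\}$ onto the simplex $\{y\ge0:\sum_i y_i=N\}$. Hence
$$\mathcal A(N)\ge N^r/r!\ge(N/r)^r.$$
Lemma 3.1 and (3.2) give $\mathbb ER_E\ge(cN/r)^r$ for large $K$. Together with $R_E\ge1$, this proves (2.1) for all $K$. $\square$

*Proof of Proposition 2.5(a).* We symmetrize separately on each sign cone. Normalize at a level $L\ge1$ by Lemma 3.2. At most $C_kL$ indices have $\|v_i\|_1>1/2$. Their hyperplanes $v_i^\perp$ cut $\mathbb R^k$ into at most $C_kL^{k-1}$ cones.

Fix one cone. For each of these indices, let $\epsilon_i$ be the sign of $v_i\cdot\theta$ on the cone. Define $(\tilde\psi_i'')^{-1/2}$ by convolving $\lambda\mapsto\psi_i''(\epsilon_i|\lambda|)^{-1/2}$ with a sufficiently narrow even mollifier. For the other indices, put $\tilde\psi_i''=1$.

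The new functions are smooth and even and satisfy (3.3). On the part of $\{H\le L\}$ in the cone, they are within a factor four of the old ones, by construction and by (3.4). There $\tilde H\le4L$, and $s\sqrt{\det\Sigma}$ changes by a factor at most $2^{k+1}$.

By (3.5) and Lemma 4.2, each cone contributes at most $C_kL^k$ to $\int_0^L\mathcal A$. Thus $\int_0^L\mathcal A\le C_kL^{2k-1}$, and (3.6) completes the proof. $\square$

## 5 A sweeping inequality for lines

In this section $k=2$ and the laws need not be symmetric. We prove the following length bound, which gives the upper bound in Theorem 2.4 through (3.2) and (3.6).

**Proposition 5.1 (General length bound).** *For $L\ge1$, $\mathcal A(L)\le CL\log(2L)$.*

Normalize by Lemma 3.2. The diagonals divide $\{H=L\}$ into four arcs. After permuting and reflecting coordinates, each has the form
$$\theta(t)=\rho(t)(1,t),\qquad|t|\le1,\qquad0<\rho(t)\le1,$$
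with $\rho$ real analytic. Write $v_i=(a_i,b_i)$, so that $\sum_i\log(1+b_i^2)\le4L$. Away from finitely many times, define
$$\lambda_i=\rho(a_i+b_it),\qquad w_i=\lambda_i^2\psi_i''(\lambda_i),\qquad\xi_i=\frac{b_i}{a_i+b_it},\qquad\sigma_i=\frac{b_i}{\lambda_i}=\frac{\xi_i}{\rho}.$$
The derivative of $h_i(\lambda_i(t))$ is $\dot h_i=w_i(\xi_i+\dot\rho/\rho)$. Since $\sum_i\dot h_i=0$ and $\sum_iw_i=s^2$, any real numbers $\Psi_i$ satisfy
$$\sum_i\dot h_i\Psi_i=\frac1{s^2}\sum_{\{i,j\}}w_iw_j(\xi_i-\xi_j)(\Psi_i-\Psi_j).\tag{5.1}$$
For $\Psi_i=\xi_i$, this is the squared Fisher speed of the arc.

For $\mu\ne0$, let $\ell_{i,\mu}$ be the affine function $t\mapsto(a_i+b_it)/\mu$. At time $t$, all the lines $\ell_{i,\lambda_i(t)}$ pass through the point $(t,1/\rho(t))$, with slopes $\sigma_i$. The next lemma is a weighted form of the convex-chain argument for levels in arrangements [1, 14].

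**Lemma 5.2 (Sweeping).** *Let $\Psi(\ell,t)\in[0,B]$ be a Borel function, defined for affine $\ell$ and $|t|\le1$ with $\ell(t)\ge1$. If $\Psi$ is nondecreasing in $t$, then*
$$\int_{-1}^1\sum_i\dot h_i(t)\,\Psi(\ell_{i,\lambda_i(t)},t)\,dt\le BL.\tag{5.2}$$

*Proof.* We group the contributions by line. The substitution $\mu=\lambda_i(t)$ turns the $i$th term into
$$\int_{\mathbb R}|\mu|\psi_i''(\mu)\sum_{t:\lambda_i(t)=\mu}\operatorname{sgn}\big(\mu\dot\lambda_i(t)\big)\,\Psi(\ell_{i,\mu},t)\,d\mu.$$
For almost every $\mu$, the set $\{t:\lambda_i(t)/\mu\ge1\}$ is a finite union of intervals, and $\ell_{i,\mu}\ge1$ on them. The inner sum runs over their endpoints in $(-1,1)$, with a plus sign at left endpoints and a minus sign at right endpoints.

An interval containing $t=1$ contributes at most $B$. Every other interval contributes at most zero. The former case occurs only for $\mu$ between $0$ and $\lambda_i(1)$, a set of weight $h_i(\lambda_i(1))$. These weights sum to $L$. $\square$

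*Proof of Proposition 5.1.* We split the pairs in (5.1) into families, bound two families directly, and apply Lemma 5.2 to the rest. Label each pair so that $|\xi_i|\ge|\xi_j|$, and call $i$ its leader. For a time-dependent family $\mathcal F$, put
$$\omega_{\mathcal F}^2=s^{-2}\sum_{\{i,j\}\in\mathcal F}w_iw_j(\xi_i-\xi_j)^2.$$
If a collection of families covers all pairs, the speed is at most $\sum_{\mathcal F}\omega_{\mathcal F}$.

Pairs whose leader has $|\xi_i|<4$ give $\omega_{\mathcal F}\le8s\le CL$.

For pairs whose leader has $|\lambda_i|\le1/2$, (3.4) and $\rho\le1$ give
$$\omega_{\mathcal F}^2\le16\sum_{|\lambda_i|\le1/2}\rho^2b_i^2\le20\sum_i\frac{b_i^2}{1+(a_i+b_it)^2}.$$
By (3.11), this family satisfies
$$\int_{-1}^1\omega_{\mathcal F}\,dt\le C\Big(\sum_{|b_i|\le1}b_i^2\Big)^{1/2}+C\sum_{|b_i|>1}\operatorname{arsinh}|b_i|\le CL.$$

Every remaining leader satisfies $4\le|\xi_i|\le|\sigma_i|\le2|b_i|$. Reflecting $t$ exchanges the two signs, so it suffices to treat $\xi_i>0$. For $S\in\{4,4^2,4^4,4^8,\dots\}$, let $\mathcal F_S$ consist of the remaining pairs with $S\le\sigma_i<S^2$. Put $n(S)=\#\{i:2|b_i|\ge S\}$. We claim that
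$$\int_{-1}^1\omega_{\mathcal F_S}\,dt\le C\sqrt{L\log(2L)\,n(S)\log S}.\tag{5.3}$$
We may assume $n(S)\ge1$, which forces $S\le2e^{2L}$.

The zeros $-a_i/b_i$ of these $n(S)$ indices cut $(-1,1)$ into at most $n(S)+1$ gaps. On a gap $(p_0,p_1)$, set
$$g(t)=t-p_0,\qquad D(t)=\log\frac{p_1-p_0}{t-p_0},\qquad\delta(t)=g(t)\big(1+D(t)\big)+S^{-2}.$$
For a line of nonpositive slope, put $\Psi=0$. For $\ell(t)=\sigma(t-p)$ with $\sigma>0$, put
$$\Psi(\ell,t)=\min\big\{14\log S,\ 4\log(1+\sigma)+\log\ell(t)+D(t)\eta(t)\big\},\qquad\eta(t)=\min\Big\{1,\frac{g(t)}{t-p}\Big\}.$$
The product $D\eta$ extends continuously by zero to the gap endpoints at which $\ell\ge1$. Within a gap, $\eta$ is nondecreasing, and almost everywhere
$$\frac d{dt}\big(\log\ell+D\eta\big)=\frac1{t-p}-\frac\eta g+D\dot\eta\ge0.$$
Thus Lemma 5.2 applies with $B=14\log S$.

Write $\Psi_i=\Psi(\ell_{i,\lambda_i(t)},t)$. Among lines through a common point, $\Psi$ is nondecreasing in the slope. Hence every term on the right of (5.1) is nonnegative.

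Now take a pair in $\mathcal F_S$ with leader $i$. The zero of its line lies at or before $p_0$, so $\eta=g\xi_i\le1$. We also have $1/\rho=\sigma_i/\xi_i\le S^2$, and $g\le2e^{-D}$ gives
$$D\eta\le D\min\{1,2S^2e^{-D}\}\le\log(2S^2).$$
The three summands defining $\Psi_i$ are therefore at most $9\log S$, $2\log S$, and $3\log S$, so the truncation is inactive. Writing $y^+=\max\{y,0\}$, we obtain
$$\begin{aligned}
\Psi_i-\Psi_j&\ge4\log\frac{1+\sigma_i}{1+\sigma_j^+}+Dg(\xi_i-\xi_j^+)\\
&\ge\Big(\frac2{\xi_i}+Dg\Big)(\xi_i-\xi_j^+)\ \ge\ \frac\delta2(\xi_i-\xi_j).
\end{aligned}$$
The last step uses $1/\xi_i\ge\max\{g,S^{-2}\}$ and $|\xi_j|\le\xi_i$. By (5.1) and (5.2),
$$\int_{-1}^1\delta\,\omega_{\mathcal F_S}^2\,dt\le28L\log S.$$
On each gap, splitting at $g=S^{-2}$ and using $dt/g=-dD$ gives
$$\int\frac{dt}{\delta}\le1+\log\big(1+\log(2S^2)\big)\le C\log(2L).$$
Cauchy–Schwarz proves (5.3).

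Finally, at most $C\log(2L)$ values of $S$ have $n(S)\ge1$, and
$$\sum_Sn(S)\log S\le2\sum_{|b_i|\ge2}\log(2|b_i|)\le8L.$$
A second application of Cauchy–Schwarz bounds the sum of (5.3) by $CL\log(2L)$. $\square$

## 6 Sharpness on lines and the role of each hypothesis

We construct a skewed law whose positive tilts cover a long Fisher distance and whose negative tilts cost little entropy. We then arrange for many coordinates to cover that distance one after another.

**Lemma 6.1 (A skewed law).** *For every $Z\ge2$, there is a compactly supported log-concave law satisfying*
$$h(e^{-x})\le2Z^2/x+2Z+5\qquad(x\ge1),\tag{6.1}$$
$$h(-\lambda)\le Z+1+\log(1+\lambda)\qquad(\lambda\ge0),\tag{6.2}$$
$$\int_0^{e^{-\Delta}}\sqrt{\psi''(\lambda)}\,d\lambda\ge cZ\log(Z/\Delta)\qquad(1\le\Delta\le Z).\tag{6.3}$$

*Proof.* We specify the inverse of the potential and estimate the tilted densities directly. Put
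$$y(T)=\int_Z^Te^{Z^2/v}\,dv,\qquad Z\le T\le2Z^2.$$
This function is concave with derivative at least one. Its inverse $T(y)$ is therefore convex and 1-Lipschitz. Let $X$ have density $f(y)=f(0)e^{Z-T(y)}$ on $[0,y(2Z^2)]$, an interval containing $[0,1]$. Since
$$1/f(0)=\int_Z^{2Z^2}e^{Z-T}e^{Z^2/T}\,dT\le e^Z,$$
we have $f(y)\ge e^{-T(y)}\ge e^{-Z-y}$.

It follows that $\mathbb Ee^{-\lambda X}\ge e^{-Z-1}/(1+\lambda)$ for $\lambda\ge0$. The likelihood ratio of the negative tilt is at most the reciprocal of this expectation, which proves (6.2).

Now let $\lambda=e^{-x}$ with $1\le x\le Z$. Let $f_\lambda$ be the tilted density, and put $T_*=Z^2/x$. Then
$$\frac d{dT}\log f_\lambda(y(T))=e^{Z^2/T-x}-1,\tag{6.4}$$
so the maximum occurs at $T_*$. On $[T_*,T_*+T_*/Z]$, the exponent in (6.4) lies in $[-Z/T_*,0]\subseteq[-1,0]$. On this interval, therefore, $f_\lambda\ge e^{-1}\|f_\lambda\|_\infty$ and $y'\ge e^{x-1}$. Since $f_\lambda$ has mass one,
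$$\|f_\lambda\|_\infty\le e^2\lambda x/Z.$$
A density bounded by $b$ has variance at least $1/(12b^2)$. Thus $\sqrt{\psi''(\lambda)}\ge cZ/(\lambda x)$, and integration over $\Delta\le x\le Z$ gives (6.3).

Under the tilt, $T(X)$ has density $f_\lambda(y(T))y'(T)$. For $T\ge2T_*$, its logarithmic derivative is at most $e^{-1/2}-1<-1/3$. Hence $\mathbb E_\lambda T(X)\le2T_*+3$, and
$$h(\lambda)=\mathbb E_\lambda\log(f_\lambda/f)\le\log\|f_\lambda\|_\infty+\mathbb E_\lambda T(X)\le2T_*+5.$$
This proves (6.1) for $x\le Z$. Monotonicity of $h$ on $[0,\infty)$ covers $x>Z$. $\square$

*Proof of the lower bound in Theorem 2.4.* We place $m$ test points inside a level curve and bound the arcs between their rays. Let $m\ge4$, $Q=2m^2$, and $Z_i=Q/i$ for $1\le i\le m$. Give $X_i$ the law of Lemma 6.1 with parameter $Z_i$, and put
$$v_i=e^{Z_i}(i,-1),\qquad\theta_j=e^{-Z_j}(1,j),\qquad\text{so that}\quad v_i\cdot\theta_j=(i-j)e^{Z_i-Z_j}.$$

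If $i>j$, then $Z_j-Z_i=Q(i-j)/(ij)\ge2(i-j)$. Thus $0<v_i\cdot\theta_j\le e^{-(Z_j-Z_i)/2}$, and (6.1) gives
$$h_i(v_i\cdot\theta_j)\le\frac{4Z_i^2}{Z_j-Z_i}+2Z_i+5\le\frac{4Q}{i-j}+3Z_i.$$
If $i\le j$, then $-me^{Z_i}\le v_i\cdot\theta_j\le0$. Since $Z_i\ge2m$, (6.2) gives $h_i(v_i\cdot\theta_j)\le3Z_i$. Summing,
$$H(\theta_j)\le7Q(1+\log m)\qquad(1\le j\le m).$$

For large $K$, choose the largest $m$ with $7Q(1+\log m)\le N=\log K$. The curve $\{H=N\}$ then meets the ray through $(1,j)$ at or beyond $\theta_j$. For $j<m$, at that point
$$v_{j+1}\cdot\theta\ge e^{Z_{j+1}-Z_j}=e^{-Z_{j+1}/j}.$$
On the ray through $(1,j+1)$, the same linear form vanishes. The Fisher metric dominates its $(j+1)$st summand. By (6.3), the arc between these two rays therefore has length at least $cZ_{j+1}\log j$. The arcs have disjoint interiors, so
$$\mathcal A(N)\ge cQ\sum_{j<m}\frac{\log j}{j+1}\ge cQ\log^2m\ge cN\log N.$$
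Lemma 3.1 and (3.2) finish the proof for large $K$. The bound $R_E\ge1$ covers the remaining ranks. $\square$

*Proof of Proposition 2.5(b).* Use one law with large parameter $Z$ for all $m=\lceil Z\sqrt{\log Z}\,\rceil$ coordinates. Put $v_i=e^{-2i}(i,-1)$ and $\theta_j=e^{2j}(1,j)$. Then $0<v_i\cdot\theta_j\le e^{-(i-j)}$ for $i>j$, and $-me^{2m}\le v_i\cdot\theta_j\le0$ otherwise. By (6.1) and (6.2),
$$H(\theta_j)\le C(Z^2\log m+mZ+m^2)\le C_2Z^2\log Z.$$
Choose $Z$ so that the right side equals $N$. As above, each of $m-1$ disjoint arcs of $\{H=N\}$ has length at least $cZ\log(Z/2)$. Hence $\mathcal A(N)\ge cN\sqrt{\log N}$, and Lemma 3.1 and (3.2) apply. $\square$

The other two hypotheses are needed for any polylogarithmic bound.

**Remark 6.2 (Independence and log-concavity).** If $d=1$ and $(W,\beta)$ is uniform in a disc, the expected count has order $K^{1/3}$ [17]. Thus independence cannot be dropped.

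For log-concavity, take $n=K^2$ pairwise nonparallel unit vectors $v_i$ in the plane. Let the $X_i$ be iid, equal to a random sign with probability $1/(n\sqrt K)$ and zero otherwise. With probability at least $1/2$, no candidate has two nonzero coordinates. With probability tending to one, at least $\sqrt K/2$ distinct coordinates are nonzero in some candidate. On both events, $P_K$ has at least $\sqrt K/2$ vertices. Sufficiently small uniform noise supplies densities and preserves the order $\sqrt K$.

## 7 Polygonal probes and deep networks

The line bounds do not depend on position or scale. They can therefore be iterated through a network without tracking curve length.

**Corollary 7.1 (Scale-free network bound).** *Consider a Maxout network with independent layers of widths $q_1,\dots,q_D$ and ranks at most $K$. Suppose that each unit has iid candidates with a symmetric admissible law. Along a deterministic polygonal path with $m$ segments, the expected number of affine pieces of the output is at most*
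$$m\prod_{\ell=1}^D(1+Cq_\ell\log K).$$
*For general admissible laws and $K\ge16$, the same bound holds with $\log K\log\log K$ in place of $\log K$.*

*Proof.* Condition on the first $\ell-1$ layers. Each affine piece of the incoming curve is constant or lies on a line independent of layer $\ell$. By Theorem 2.3, each unit adds at most $C\log K$ expected breakpoints to that piece. Sum over units and pieces, and iterate. The general case uses Theorem 2.4. $\square$

For fixed depth and widths this bound is polylogarithmic in $K$, whereas the non-Gaussian bound of [18, Theorem 8.1] grows at least linearly.

## 8 Earlier work, limitations, and open questions

Our theorems bound totals over flat probes. They are consistent with the sharp linear density of [18], which concerns shrinking segments. They do not extend to arbitrary rectifiable paths, since a path can retrace a segment many times. Gaussian counts on lines appear in [18, 20].

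Logarithmic vertex counts are classical for uniform points in a fixed polytope [2, 17], with constants depending on that polytope. For an $m$-gon the leading term is $\frac23m\log K$. A generic planar projection of the $n$-cube has $2n$ sides, yet Theorem 2.3 gives a constant independent of $n$ for the projected measure. Brazitikos and Pafis [4] study facets for product measures in their full dimension, a different regime.

The closest tools are those of Giannopoulos and Pafis [9] and Pafis [16], who express expected face numbers through half-space depth and radial tilt coordinates. Lemma 3.1 is a reformulation in that framework. By [16, Theorem 1.3], our upper bounds for $f_0(P_K)$ extend to all face numbers, with constants depending on $k$. The use of Kähler volume to bound a real count has an antecedent in the work of Malajovich and Rojas [15] on sparse polynomial systems. To our knowledge, the bounds (2.1) and (2.2), and the separation they give between symmetric and asymmetric laws, are new.

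The skewed laws of Section 6 depend on $K$, and we have not optimized any constants. Two orders remain undetermined. For iid asymmetric coordinates on a line, the worst case lies between $\log K\sqrt{\log\log K}$ and $\log K\log\log K$. For asymmetric laws and fixed $r\ge2$, it lies between $\log^rK$ and $\log^{2r+1}K$.

## References

[1] P. K. Agarwal, B. Aronov, T. M. Chan, and M. Sharir. On levels in arrangements of lines, segments, planes, and triangles. *Discrete & Computational Geometry*, 19:315–331, 1998.

[2] I. Bárány and D. G. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 35:274–291, 1988.

[3] J. L. Bentley, H. T. Kung, M. Schkolnick, and C. D. Thompson. On the average number of maxima in a set of vectors and applications. *Journal of the ACM*, 25:536–543, 1978.

[4] S. Brazitikos and M. Pafis. Many facets in random polytopes from product and log-concave measures. arXiv:2608.26692, 2026.

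[5] S. Bubeck and R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. arXiv:1412.1587, 2015.

[6] L. Devroye. A note on finding convex hulls via maximal vectors. *Information Processing Letters*, 11:53–56, 1980.

[7] J. J. Duistermaat and G. J. Heckman. On the variation in the cohomology of the symplectic form of the reduced phase space. *Inventiones Mathematicae*, 69:259–268, 1982.

[8] B. Efron. The convex hull of a random set of points. *Biometrika*, 52:331–343, 1965.

[9] A. Giannopoulos and M. Pafis. Wet-part doubling for log-concave probability measures. arXiv:2611.29020, 2026.

[10] I. J. Goodfellow, D. Warde-Farley, M. Mirza, A. Courville, and Y. Bengio. Maxout networks. In *Proceedings of the 30th International Conference on Machine Learning*, pages 1319–1327, 2013.

[11] A. Goujon, A. Etemadi, and M. Unser. On the number of regions of piecewise linear neural networks. *Journal of Computational and Applied Mathematics*, 441:115667, 2024.

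[12] S. Hayakawa, T. Lyons, and H. Oberhauser. Estimating the probability that a given vector is in the convex hull of a random sample. *Probability Theory and Related Fields*, 185:705–746, 2023.

[13] B. Klartag and J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geometric and Functional Analysis*, 2025. arXiv:2412.15044.

[14] L. Lovász. On the number of halving lines. *Annales Universitatis Scientiarum Budapestinensis, Sectio Mathematica*, 14:107–108, 1971.

[15] G. Malajovich and J. M. Rojas. High probability analysis of the condition number of sparse polynomial systems. *Theoretical Computer Science*, 315:525–555, 2004.

[16] M. Pafis. Random polytopes under wet-part doubling. arXiv:2612.01179, 2026.

[17] A. Rényi and R. Sulanke. Über die konvexe Hülle von $n$ zufällig gewählten Punkten. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, 2:75–84, 1963.

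[18] *Sharp Rank Laws for Maxout Switch Density.* AI-generated manuscript, produced with the research pipeline of C. Liu and H. Li.

[19] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association*, 62:626–633, 1967.

[20] H. Tseran and G. Montúfar. On the expected complexity of Maxout networks. In *Advances in Neural Information Processing Systems 34*, pages 28995–29008, 2021.
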